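\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The Secure Degrees-of-Freedom of Every Gaussian MIMO Multiple-Access-Channel, Within a Factor That Depends Only on the Number of Users}
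\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $K$-user Gaussian MIMO Multiple-Access-Channel (MAC) with an external eavesdropper is studied for arbitrary numbers of antennas and arbitrary real gains. The gains are constant and known, the encoders share no randomness, and the leakage rate must vanish. An explicit outer bound, with one inequality for each subset of users, is shown to give the secrecy capacity region within a factor depending only on $K$, after an additive loss depending only on the numbers of users and antennas. The result holds at every power and has no exceptional set of gains. It yields an exact criterion for positive Secure-Degrees-of-Freedom (S-DoF): a user has zero S-DoF if and only if it belongs to a subset of users whose joint contribution at the intended receiver is a linear function of the eavesdropper's noiseless signal. Every other user has S-DoF at least $c_K=K^{-1}(4K)^{-2K}$. The constant $c_K$ is not claimed to be sharp, but it cannot be replaced by anything above $2/\sqrt{K-1}$. Two users always retain at least $1/80$ of the S-DoF available under full cooperation. With three users, a channel with one cooperative S-DoF can have zero secrecy capacity, and two channels of zero secrecy capacity can have one S-DoF when used in parallel. Deciding whether a channel with integer gains has zero total S-DoF is NP-complete.
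\end{abstract}

\section{Introduction}
A basic question of information theoretic secrecy \cite{shannon,wyner} is which channels support secure communication at all. For one transmitter, Csisz\'ar and K\"orner gave the answer \cite{ck}. In the Gaussian MIMO wiretap channel it takes a linear algebraic form \cite{kw,oh}: the secrecy capacity grows with the power exactly when some input direction reaches the intended receiver and misses the eavesdropper.

With several independent transmitters, such a direction may involve antennas of different users, and then no user can beamform along it. The users can protect each other by cooperative jamming \cite{ty,tang}. On fully connected single-antenna channels, however, the rates obtained with Gaussian codebooks saturate. He and Yener \cite{hy} used structured codes to prove that the fully connected two-user single-antenna channel has positive S-DoF unless one of its outputs is a degraded version of the other.

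In reference \cite{bmk}, which is the starting point of this paper, Bagherikaram, Motahari and Khandani considered the $K$-user MIMO MAC. They showed that degraded channels have zero S-DoF. With real alignment \cite{real} they achieved a total S-DoF of $\frac{K-1}{K}$ for almost all single-antenna gains. For the remaining gains they proposed multi-layer coding, and they worked it out for two users with a rational gain ratio. Their results leave open whether every non-degraded MIMO MAC has positive S-DoF, and how small the S-DoF can become at exceptional gains.

Later work determined the S-DoF for almost all gains in several antenna configurations. Xie and Ulukus found the total S-DoF $\frac{K(K-1)}{K(K-1)+1}$ and the S-DoF region of the single-antenna MAC \cite{xu1,xu2}. Nafea and Yener treated the MIMO wiretap channel with one helper \cite{ny}. Mukherjee and Ulukus treated the two-user MAC with equally many antennas at the legitimate terminals \cite{mu}. Finite-SNR bounds for single-antenna models appear in \cite{bsp,fw}. To our knowledge, neither a criterion for positive S-DoF nor a capacity approximation valid for all gains was known for the $K$-user MIMO MAC.

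In this work we obtain both. For a subset $\cS$ of users, delete the links from the other users to the intended receiver, keep all links to the eavesdropper, and let all transmitters cooperate. This gives an ordinary MIMO wiretap channel, whose S-DoF we call $r_{\cS}$. We prove that for every channel the S-DoF $\eta_j$ of user $j$ satisfies
\begin{equation}\label{eq:intro}
c_K\min_{\cS\ni j}r_{\cS}\;\le\;\eta_j\;\le\;\min_{\cS\ni j}r_{\cS},\qquad c_K=\frac{1}{K(4K)^{2K}}.
\end{equation}
We derive (\ref{eq:intro}) from a bound on the whole capacity region at finite power. That bound has a multiplicative loss depending only on $K$ and an additive loss depending only on the numbers of users and antennas. Since the $r_{\cS}$ are integers, (\ref{eq:intro}) identifies all channels of zero S-DoF. For $K\ge3$ they include channels that are not degraded in either direction.

The factor $c_K$ is small, and the exact results cited above are far sharper where they apply. We show that the factor must tend to zero as $K$ grows, but we do not determine its order. When the number of eavesdropper antennas is fixed, the factor in (\ref{eq:intro}) can be made independent of $K$.

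The outer bound combines two familiar steps: removing interference at the intended receiver, and giving that receiver the eavesdropper's signal (compare the bounds of \cite{tang}). The main contribution is a single scheme that approaches this bound on every channel. It uses layers as in \cite{bmk,hy}. Its closest ancestor is the layered scheme with biased bits by which He and Yener obtained $0.0548$ S-DoF when one receiver sees the sum of two inputs and the other sees their difference. Our layers have random signature vectors in place of powers of a base, and the receiver only tests which layers are empty. No Diophantine property of the gains is needed.

Section II describes the model. Section III proves the capacity bounds and their consequences. Section IV studies single-antenna users facing a multiple-antenna eavesdropper, where the criterion becomes a subset-sum condition. Section V concludes, and the Appendix contains the deferred proofs.

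\section{Preliminaries}
Let $K\ge2$ and $\cK=\{1,\dots,K\}$. In each channel use the intended receiver and the eavesdropper observe
\begin{equation}\label{eq:model}
\by=\sum_{k\in\cK}\bH_k\bx_k+\bn_1=\bH\bx+\bn_1,\qquad
\bz=\sum_{k\in\cK}\bG_k\bx_k+\bn_2=\bG\bx+\bn_2,
\end{equation}
where
\begin{itemize}
\item $\bx_k\in\mathbb{R}^{M_k}$ is the input of user $k$, and $\bx\in\mathbb{R}^M$ stacks the inputs, with $M=\sum_kM_k$;
\item $\by\in\mathbb{R}^N$ and $\bz\in\mathbb{R}^{N_e}$;
\item $\bH=[\bH_1,\dots,\bH_K]$ and $\bG=[\bG_1,\dots,\bG_K]$ are arbitrary real matrices, constant in time and known to all terminals;
\item $\bn_1$ and $\bn_2$ are independent standard Gaussian vectors, independent over time.
\end{itemize}
Logarithms are natural, $[x]^+=\max(x,0)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

In a code of length $n$, user $k$ has a uniform message $W_k$ of rate $R_k$. A stochastic encoder maps it to $\bx_k^n$ with $E\|\bx_k^n\|^2\le nP$, where $P>0$. The pairs $(W_k,\bx_k^n)$ are mutually independent. A rate tuple is achievable if, along a sequence of codes, the probability of decoding $W_{\cK}$ incorrectly from $\by^n$ and the leakage rate $\frac1nI(W_{\cK};\bz^n)$ both tend to zero. The secrecy capacity region $\mathcal{C}$ is the closure of the set of achievable tuples.

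Let $C_j$ be the largest $R_j$ in $\mathcal{C}$. This is also the secrecy capacity of user $j$ when the others act as helpers. Let $C_{\rm sum}$ be the largest sum rate. The individual and total S-DoF are
\begin{equation}
\eta_j=\limsup_{P\to\infty}\frac{C_j}{\frac12\log P},\qquad
\eta=\limsup_{P\to\infty}\frac{C_{\rm sum}}{\frac12\log P},
\end{equation}
so $\max_j\eta_j\le\eta\le\sum_j\eta_j$. All our lower bounds also hold for the lower limits.

For $\cS\subseteq\cK$, let $\mathbf{\Pi}_{\cS}$ be the coordinate projection of $\mathbb{R}^M$ that sets the inputs of the users outside $\cS$ to zero. Put $\bH_{\cS}=\bH\mathbf{\Pi}_{\cS}$ and $\bG_{\cS}=\bG\mathbf{\Pi}_{\cS}$.

\begin{defi}
Let $\bA=(P^{-1}\bI+\bG^T\bG)^{-1}$. For $\cS\subseteq\cK$ and $j\in\cK$, define
\begin{align}
F_{\cS}&=\frac12\log\left|\bI+\bH_{\cS}\bA\bH_{\cS}^T\right|, & F_j^*&=\min_{\cS\ni j}F_{\cS},\\
r_{\cS}&=\dim\bH_{\cS}(\ker\bG)=\rank\begin{bmatrix}\bG\\ \bH_{\cS}\end{bmatrix}-\rank\bG, & \rho_j&=\min_{\cS\ni j}r_{\cS}.
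\end{align}
\end{defi}

Thus $r_{\cS}=0$ exactly when $\bH_{\cS}=\bD\bG$ for some matrix $\bD$. By Sylvester's determinant identity, for a fixed channel and $P\to\infty$,
\begin{equation}\label{eq:asym}
F_{\cS}=\frac12\log\frac{\left|\bI+P(\bG^T\bG+\bH_{\cS}^T\bH_{\cS})\right|}{\left|\bI+P\bG^T\bG\right|}=\frac{r_{\cS}}{2}\log P+O(1).
\end{equation}

We use the direct part of the wiretap coding theorem in the following form.

\begin{lem}[\cite{ck}; see \cite{bl} for continuous outputs]\label{lem:ck}
On a memoryless wiretap channel with an input $X$ from a finite alphabet and real vector outputs $Y$ and $Z$, the secrecy capacity is at least $I(X;Y)-I(X;Z)=H(X|Z)-H(X|Y)$ for every distribution of $X$.
\end{lem}

\section{The Multiple-Antenna Multiple-Access-Channel with Arbitrary Gains}
We first state the outer bound and then give the scheme that approaches it. The last two subsections deal with the S-DoF and with channels whose secrecy capacity is exactly zero.

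\subsection{Outer Bound}
\begin{thm}\label{th:outer}
For every channel (\ref{eq:model}) and every $P$, each tuple in $\mathcal{C}$ satisfies
\begin{equation}\label{eq:outer}
\sum_{k\in\cS}R_k\le F_{\cS}\qquad\text{for all }\cS\subseteq\cK.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The function $F_{\cS}$ need not be monotone in $\cS$. The tightest bound on $R_j$ may therefore come from a set other than $\{j\}$ or $\cK$.

\subsection{Multi-Layer On-Off Coding}
The following theorem is our main result.

\begin{thm}\label{th:main}
Let
\begin{equation}
c_K=\frac{1}{K(4K)^{2K}},\qquad F_0=2K+N\log\left(16MN^2(4K)^{2K}\right).
\end{equation}
For every channel (\ref{eq:model}), every $P$ and every user $j$,
\begin{equation}\label{eq:main}
c_K\left[F_j^*-F_0\right]^+\le C_j\le F_j^*.
\end{equation}
Moreover, if a nonnegative tuple $(R_1,\dots,R_K)$ satisfies (\ref{eq:outer}), then the tuple with entries $\frac{c_K}{K}[R_k-F_0]^+$ belongs to $\mathcal{C}$.
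\end{thm}

The idea is visible in one noiseless layer. Take $\bt\in\ker\bG$ with $\bH_{\cS}\bt\ne0$ for every $\cS\ni j$. Each user sends either its own part of $\bt$ or nothing. The eavesdropper cannot distinguish ``all users off'' from ``all users on''. The intended receiver can distinguish ``all users off'' from every state in which user $j$ is on. Now let the helpers be rarely on, and let user $j$ be off much more rarely still. Most silences of user $j$ are then noticed by the intended receiver, while the eavesdropper attributes them to all users being on.

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
The upper bound follows from Theorem \ref{th:outer}. For the lower bound, fix $j$. The scheme has parameters $\epsilon,\delta,\beta\in(0,1)$ and a number of layers $L\ge1$, which must satisfy
\begin{equation}\label{eq:cond}
2KL\log2+\frac N2\log\frac{12MNL^2}{\beta}+\log3\le F_j^*.
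\end{equation}
Put $d=\sqrt{4N/\beta}$ and $q=(1-\epsilon)^{K-1}$. A \emph{pattern} is a sequence $(\cS_1,\dots,\cS_L)$ of subsets of $\cK$.

\begin{lem}\label{lem:sig}
If (\ref{eq:cond}) holds, there are vectors $\bt_1,\dots,\bt_L\in\mathbb{R}^M$ with the following two properties. First,
\begin{equation}\label{eq:small}
\sum_{l=1}^L\left(\frac{\|\bt_l\|^2}{P}+\|\bG\bt_l\|^2\right)\le\frac1L.
\end{equation}
Second, if two patterns have $\cS_i=\emptyset$ and $j\in\cS_i'$ for some $i$, then
\begin{equation}\label{eq:sep}
\Big\|\sum_{l=1}^L\bH_{\cS_l'}\bt_l-\sum_{l=1}^L\bH_{\cS_l}\bt_l\Big\|\ge d.
\end{equation}
\end{lem}

The lemma is proved in Appendix B. It does not say that different patterns give different received points, which is false for many channels.

\subsubsection{Encoding}
In each channel use, user $k$ holds bits $b_{k,1},\dots,b_{k,L}$ and sends the $k$th block of $\sum_lb_{k,l}\bt_l$. All bits are independent, with
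\begin{equation}
\Pr(b_{j,l}=0)=\delta,\qquad \Pr(b_{k,l}=1)=\epsilon\quad(k\ne j).
\end{equation}
With $\cS_l=\{k:b_{k,l}=1\}$ we have
\begin{equation}
\bx=\sum_l\mathbf{\Pi}_{\cS_l}\bt_l,\qquad \by=\sum_l\bH_{\cS_l}\bt_l+\bn_1,\qquad \bz=\sum_l\bG_{\cS_l}\bt_l+\bn_2.
\end{equation}
By (\ref{eq:small}), $\|\bx\|^2\le L\sum_l\|\bt_l\|^2\le P$ for every pattern, so the power constraints hold.

The helpers draw fresh bits in every channel use. User $j$ therefore sees a memoryless wiretap channel with input $\bb=(b_{j,1},\dots,b_{j,L})$, and Lemma \ref{lem:ck} gives
\begin{equation}\label{eq:ck}
C_j\ge H(\bb|\bz)-H(\bb|\by).
\end{equation}

\subsubsection{Decoding}
To bound $H(\bb|\by)$, let the receiver list all patterns $(\cS_1',\dots,\cS_L')$ with $\|\by-\sum_l\bH_{\cS_l'}\bt_l\|<d/2$. It sets the flag $f_l=1$ if no listed pattern has $j\in\cS_l'$, and $f_l=0$ otherwise.

\subsubsection{Error Probability Analysis}
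Let $O$ be the indicator of $\|\bn_1\|\ge d/2$. It is independent of the bits, and Markov's inequality gives $\Pr(O=1)\le4N/d^2=\beta$. If $O=0$, the true pattern is listed, and its received point is at distance less than $d$ from that of every listed pattern. By (\ref{eq:sep}), when $O=0$,
\begin{equation}\label{eq:flags}
j\in\cS_l\ \Rightarrow\ f_l=0,\qquad\qquad \cS_l=\emptyset\ \Rightarrow\ f_l=1.
\end{equation}
We need no information about the flag in the other cases. Define
\begin{equation}
\varphi(u,v)=u\log\frac{u+v}{u}+v\log\frac{u+v}{v},
\end{equation}
which is increasing in each argument. Given $O=0$, the value $f_l=1$ determines $b_{j,l}$. The event $\{f_l=0,b_{j,l}=1\}$ has conditional probability $1-\delta$. The event $\{f_l=0,b_{j,l}=0\}$ requires an active helper, so its conditional probability is at most $\delta(1-q)$. Hence $H(b_{j,l}|f_l,O=0)\le\varphi(\delta(1-q),1-\delta)$.

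A bit with mean $p$ has entropy at most $p\log(e/p)\le2\sqrt p$. Therefore
\begin{align}
H(\bb|\by)&\le H(O)+H(\bb|f_1,\dots,f_L,O)\nonumber\\
&\le2\sqrt\beta+\beta L\log2+L\,\varphi\big(\delta(1-q),1-\delta\big).\label{eq:bob}
\end{align}

\subsubsection{Equivocation Calculation}
Let $V_l=*$ if $\cS_l\in\{\emptyset,\cK\}$, and $V_l=\cS_l$ otherwise. We reveal $V=(V_1,\dots,V_L)$ to the eavesdropper. The two merged states have probabilities
\begin{equation}
p_0=\Pr(\cS_l=\emptyset)=\delta q,\qquad p_1=\Pr(\cS_l=\cK)=(1-\delta)\epsilon^{K-1},
\end{equation}
so $H(\bb|V)=L\varphi(p_0,p_1)$.

Let $\xi_l$ be the indicator of $\cS_l=\cK$. Given $V$, the vector $\bz$ is a known translate of $\sum_l\xi_l\bG\bt_l+\bn_2$, and the $\xi_l$ are independent. Their expected conditional variance is $p_0p_1/(p_0+p_1)\le\delta$. Thus
\begin{align}
H(\bb|\bz)&\ge H(\bb|V)-I(\bb;\bz|V)\nonumber\\
&\stackrel{(a)}{\ge}L\varphi(p_0,p_1)-\frac\delta2\sum_l\|\bG\bt_l\|^2\nonumber\\
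&\stackrel{(b)}{\ge}L\varphi(p_0,p_1)-\frac\delta2,\label{eq:eve}
\end{align}
where $(a)$ holds because the information carried through standard Gaussian noise is at most half the trace of the signal covariance, and $(b)$ follows from (\ref{eq:small}).

\subsubsection{Rate Calculation}
By (\ref{eq:ck}), (\ref{eq:bob}) and (\ref{eq:eve}), whenever (\ref{eq:cond}) holds,
\begin{equation}\label{eq:rate}
C_j\ge L(\alpha-\beta)-2\sqrt\beta-\frac\delta2,\qquad
\alpha=\varphi\big(\delta q,(1-\delta)\epsilon^{K-1}\big)-\varphi\big(\delta(1-q),1-\delta\big).
\end{equation}
The gain $\alpha$ per layer does not depend on the channel. Choose
\begin{equation}
\epsilon=\frac1{4K},\qquad\delta=\epsilon^{2K},\qquad\beta=\frac{\delta^2}{16}.
\end{equation}
Then $1-(K-1)\epsilon\le q\le1-\delta$, and so $2q-1\ge\frac{K+1}{2K}$. For $u+v\le1$ we have $u\log(v/u)\le\varphi(u,v)\le u\log(e/u)$. Using also $p\log(e/p)\le1$ with $p=1-q$, we get
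\begin{align}
\frac\alpha\delta&\ge\Big[q\log\frac1\delta-(K-1)\log\frac1\epsilon\Big]-\Big[(1-q)\log\frac1\delta+1\Big]\nonumber\\
&\ge(K+1)\log(4K)-(K-1)\log(4K)-1\;\ge\;2\log8-1\;>\;3.1.
\end{align}
Hence (\ref{eq:rate}) gives $C_j\ge3L\delta-\delta\ge2L\delta$.

It remains to choose $L$. We have $N\log L\le L+N\log(N/e)$, $\;2K\log2+1\le2K$ and $3\sqrt{192}/e<16$. The left side of (\ref{eq:cond}) is therefore at most
\begin{equation}
2KL+N\log\frac{16MN^2}{\delta}=2K(L-1)+F_0.
\end{equation}
If $F_j^*\ge F_0$, the choice $L=1+\lfloor(F_j^*-F_0)/(2K)\rfloor$ satisfies (\ref{eq:cond}) and gives $C_j\ge\frac\delta K(F_j^*-F_0)$. This proves (\ref{eq:main}).

Finally, (\ref{eq:outer}) implies $R_k\le F_k^*$ for all $k$. Divide the block into $K$ equal parts and run the scheme for user $k$ in part $k$, with independent randomness. The leakages of the parts add, and the last assertion follows.
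\end{IEEEproof}

\subsection{Secure Degrees-of-Freedom}
Theorem \ref{th:main} and (\ref{eq:asym}) immediately give the following criterion.

\begin{coro}\label{cor:dof}
For every channel (\ref{eq:model}) and every user $j$, we have $c_K\rho_j\le\eta_j\le\rho_j$. In particular, exactly one of the following holds:
\begin{enumerate}
\item There is a matrix $\bD$ such that
\begin{equation}\label{eq:crit}
\bD\bG_j=\bH_j,\qquad\bD\bG_k\in\{\mathbf{0},\bH_k\}\quad\text{for all }k\ne j,
\end{equation}
and $C_j$ is bounded as $P\to\infty$.
\item There is no such matrix, and $\eta_j\ge c_K$.
\end{enumerate}
The total S-DoF is zero if and only if the sets $\cS$ with $r_{\cS}=0$ cover $\cK$.
\end{coro}

\begin{rem}
No $K$-user channel has S-DoF in the interval $(0,c_K)$, whatever the numbers of antennas. The optimal S-DoF is therefore discontinuous at every boundary point of the set of channels on which it vanishes.
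\end{rem}

The number $r_{\cK}$ is the S-DoF under full cooperation of the transmitters \cite{kw}. Two users always keep a fixed fraction of it.

\begin{coro}\label{cor:two}
For $K=2$ and all gains and antenna numbers, $\eta_j\ge\rho_j/40$ and $r_{\cK}/80\le\eta\le r_{\cK}$.
\end{coro}
\begin{IEEEproof}
In (\ref{eq:rate}) take $\epsilon=\delta=1/8$ and $\beta=10^{-3}$. Then
\begin{equation}
\alpha=\tfrac1{64}\left(14\log2-57\log57+56\log56\right)>0.072.
\end{equation}
As $F_j^*\to\infty$, condition (\ref{eq:cond}) allows $L=(1-o(1))F_j^*/(4\log2)$, and $0.071/(4\log2)>1/40$. Since $r_{\cK}\le r_{\{1\}}+r_{\{2\}}$, some user has $\rho_j\ge r_{\cK}/2$. The upper bound is Theorem \ref{th:outer} with $\cS=\cK$.
\end{IEEEproof}

Against an eavesdropper of fixed size, the loss does not grow with the number of users.

\begin{thm}\label{th:helly}
Let $\kappa=(N_e+1)(N_e+4)/2$. For every channel (\ref{eq:model}), with any number of users,
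\begin{equation}
\frac{c_\kappa}{N_e+1}\,\rho_j\le\eta_j\le\rho_j.
\end{equation}
\end{thm}
\begin{IEEEproof}
Assume $\rho_j\ge1$, so that (\ref{eq:crit}) has no solution. We first show that the conditions of at most $\kappa$ users are already inconsistent.

Choose a basis of the column space of $\bG$ among its columns. Let $\cJ_0$ be the set of users owning these columns, so $|\cJ_0|\le N_e$. For $\sigma\in\mathbb{R}^{\cJ_0}$, let $\bD_\sigma$ map each chosen column of $\bG_k$ to $\sigma_k$ times the matching column of $\bH_k$, and let it vanish on the orthogonal complement of the column space. The matrix $\bD_\sigma$ is linear in $\sigma$.

For $\bD=\bD_\sigma$, the condition of user $j$ in (\ref{eq:crit}) is a system of affine equations in $\sigma$. The condition of a user $k\ne j$ says that the product of any entry of $\bD_\sigma\bG_k$ with any entry of $\bD_\sigma\bG_k-\bH_k$ is zero. All these polynomials have degree at most two, so they span a space of dimension at most $\binom{N_e+2}{2}$. Choose at most that many users whose polynomials span this space. Add $\cJ_0$ and $j$ to obtain a set $\cJ$ with $|\cJ|\le\kappa$. We may assume $|\cJ|\ge2$.

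Suppose some $\bD$ satisfies the conditions of all users in $\cJ$. Since $\cJ_0\subseteq\cJ$, we have $\bD\bG=\bD_\sigma\bG$ for some $\sigma\in\{0,1\}^{\cJ_0}$. The spanning polynomials vanish at $\sigma$, so all the polynomials do, and $\bD_\sigma$ solves (\ref{eq:crit}). This is a contradiction. Silencing the users outside $\cJ$ and applying Corollary \ref{cor:dof} gives $\eta_j\ge c_\kappa$.

This proves the theorem when $\rho_j\le N_e+1$. Otherwise let user $j$ transmit alone in $\ker\bG_j$. This gives $\eta_j\ge\rank\bH_j-N_e\ge\rho_j-N_e\ge\rho_j/(N_e+1)$.
\end{IEEEproof}

\subsection{Channels of Zero Secrecy Capacity}
When $\rho_j=0$, the capacity $C_j$ is bounded but may be positive. A single on-off layer locates the point at which it vanishes, up to a factor $K$ in the eavesdropper's SNR.

\begin{thm}\label{th:zero}
For every channel (\ref{eq:model}) and every user $j$:
\begin{enumerate}
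\item If $\bH_{\cS}^T\bH_{\cS}\preceq\bG^T\bG$ for some $\cS\ni j$, then $C_j=0$ for all $P$.
\item If $C_j=0$ for some $P>0$, then $\bH_{\cS}^T\bH_{\cS}\preceq K\,\bG^T\bG$ for some $\cS\ni j$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\section{Single-Antenna Users and a Multiple-Antenna Eavesdropper}
Let $M_k=N=1$ and $\bH=[h_1,\dots,h_K]$. Suppose that $\ker\bG$ is spanned by one vector $(t_1,\dots,t_K)$. Corollary \ref{cor:dof} then reads
\begin{equation}\label{eq:zerosum}
\eta_j=0\quad\Longleftrightarrow\quad\sum_{k\in\cS}h_kt_k=0\ \text{ for some }\cS\ni j.
\end{equation}
Subset sums of coefficients play a related role when the images of a set under two linear forms are compared \cite{nathanson}.

\subsection{Non-Degraded Channels of Zero Capacity}
\begin{exa}\label{ex:zero}
Let $K=3$ and
\begin{equation}
y=x_1+x_2+x_3+n_1,\qquad\bz=(x_1+x_2,\ x_2+x_3)^T+\bn_2.
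\end{equation}
Neither output is a degraded version of the other. Cooperating transmitters obtain one S-DoF along $(1,-1,1)$. Independent transmitters obtain nothing: Theorem \ref{th:zero} with the sets $\{1,2\}$ and $\{2,3\}$ gives $\mathcal{C}=\{\mathbf{0}\}$ at every power. Thus Corollary \ref{cor:two}'s comparison with full cooperation has no analogue for three users.
\end{exa}

\begin{exa}
Use the channel of Example \ref{ex:zero} in parallel with
\begin{equation}
y'=x_1'+x_2'+x_3'+n_1',\qquad\bz'=(x_1'+x_3',\ x_2'+x_3')^T+\bn_2'.
\end{equation}
This is the same channel with users 2 and 3 exchanged, so its secrecy capacity region is also $\{\mathbf{0}\}$. Let user $k$ hold $u_k\sim\mathcal{N}(0,P/2)$, independently of the others. Send $(u_1,-u_2,u_3)$ on the first channel and $(u_1,u_2,-u_3)$ on the second. Then $y+y'=2u_1+n_1+n_1'$. The eavesdropper sees only noisy differences of the $u_k$, which carry at most $\frac12\log3$ nats about $u_1$. Wiretap coding with a Gaussian input \cite{bl} gives
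\begin{equation}
C_1\ge\tfrac12\log(1+P)-\tfrac12\log3.
\end{equation}
The combined channel has $r_{\{1,2\}}=1$ and $r_{\{2,3\}}=0$, so $\eta=\eta_1=1$. Each channel blocks user 1, but no single set $\cS$ blocks it on both.
\end{exa}

Such superactivation of secrecy capacity is known for arbitrarily varying channels \cite{bs} and for quantum channels \cite{zw}. Here the channels are classical, memoryless and Gaussian.

\subsection{Complexity of the Criterion}
The criterion involves exponentially many subsets. Unless $\mathrm{P}=\mathrm{NP}$, no equivalent criterion can be checked in polynomial time.

\begin{thm}
Given integer matrices $\bH_k,\bG_k$, with $K$ and the antenna numbers part of the input, deciding whether $\eta=0$ is NP-complete. This remains true when $M_k=N=1$.
\end{thm}
\begin{IEEEproof}
By Corollary \ref{cor:dof}, a list of at most $K$ sets that cover $\cK$ and have $r_{\cS}=0$ is a certificate, and it can be checked by Gaussian elimination.

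For hardness we reduce from the subset-sum problem \cite{karp}. Given positive integers $a_1,\dots,a_m$ and $\tau$, it asks whether some of the $a_i$ add up to $\tau$. Take $K=m+2$ and
\begin{equation}
\bH=\Big[-\tau,\ a_1,\dots,a_m,\ -\sum_ia_i\Big],\qquad\bG\bx=(x_1-x_2,\dots,x_1-x_K)^T.
\end{equation}
The kernel of $\bG$ is spanned by the all-ones vector. The gains of users $2,\dots,K$ sum to zero, so these users have zero S-DoF by (\ref{eq:zerosum}). A set containing both user 1 and user $K$ has a negative sum. Hence $\eta=0$ exactly when some of the $a_i$ add up to $\tau$.
\end{IEEEproof}

\subsection{Dependence on the Number of Users}
The factor in Theorem \ref{th:main} and Corollary \ref{cor:dof} cannot be an absolute constant.

\begin{thm}\label{th:sqrt}
The channel with $\bH\bx=x_1+\dots+x_K$ and $\bG\bx=(x_1-x_2,\dots,x_1-x_K)^T$ has $\rho_1=1$ and
\begin{equation}
c_K\le\eta_1\le\frac{2}{\sqrt{K-1}}.
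\end{equation}
\end{thm}
\begin{IEEEproof}
The matrix $\bH_{\cS}$ maps the all-ones vector to $|\cS|$, so $\rho_1=1$. Corollary \ref{cor:dof} gives the lower bound. The upper bound is proved in Appendix D.
\end{IEEEproof}

\section{Conclusion}
We compared the Gaussian MIMO MAC with the cooperative wiretap channels obtained by disconnecting some users from the intended receiver. For all real gains, these channels determine exactly which users have positive S-DoF. The associated bounds give the secrecy capacity region within a factor depending only on $K$ and an additive term independent of the gains and the power. One multi-layer on-off scheme suffices for all channels. The best factor in (\ref{eq:intro}) lies between $K^{-1}(4K)^{-2K}$ and $2/\sqrt{K-1}$, and we leave its order open. We also leave open the exact boundary of the set of zero-capacity channels within the range allowed by Theorem \ref{th:zero}.

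\appendix
\subsection{Proof of Theorem \ref{th:outer}}
Let $\by_{\cS}=\bH_{\cS}\bx+\bn_1$. The difference $\by^n-\by_{\cS}^n$ depends only on the users outside $\cS$, so it is independent of $(W_{\cS},\by_{\cS}^n)$. For any $N\times N_e$ matrix $\bD$,
\begin{align}
n\sum_{k\in\cS}R_k&\stackrel{(a)}{\le}I(W_{\cS};\by_{\cS}^n)+o(n)\nonumber\\
&\stackrel{(b)}{\le}I(W_{\cS};\by_{\cS}^n|\bz^n)+o(n)\nonumber\\
&\stackrel{(c)}{\le}h(\by_{\cS}^n-\bD\bz^n)-h(\bn_1^n)+o(n)\nonumber\\
&\stackrel{(d)}{\le}\frac n2\log\left|\bI+\bD\bD^T+(\bH_{\cS}-\bD\bG)\bQ(\bH_{\cS}-\bD\bG)^T\right|+o(n),
\end{align}
where $\bQ$ is the covariance matrix of $\bx$ averaged over time. Here $(a)$ follows from Fano's inequality and data processing, and $(b)$ from the chain rule and $I(W_{\cS};\bz^n)=o(n)$. Step $(c)$ holds because conditioning reduces entropy. Step $(d)$ uses the Gaussian entropy bound and the concavity of the log-determinant.

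The users are independent, so $\bQ$ is block diagonal. Each block has trace at most $P$, so $\bQ\preceq P\bI$. Choose $\bD=\bH_{\cS}\bA\bG^T$. Then $\bH_{\cS}-\bD\bG=P^{-1}\bH_{\cS}\bA$, and
\begin{equation}
\bD\bD^T+P(\bH_{\cS}-\bD\bG)(\bH_{\cS}-\bD\bG)^T=\bH_{\cS}\bA(\bG^T\bG+P^{-1}\bI)\bA\bH_{\cS}^T=\bH_{\cS}\bA\bH_{\cS}^T.
\end{equation}
This proves (\ref{eq:outer}).

\subsection{Proof of Lemma \ref{lem:sig}}
Draw the $\bt_l$ independently from $\mathcal{N}(\mathbf{0},\gamma\bA)$, where $\gamma=1/(3ML^2)$. The left side of (\ref{eq:small}) equals $\sum_l\bt_l^T\bA^{-1}\bt_l$ and has mean $1/(3L)$. Hence (\ref{eq:small}) fails with probability at most $1/3$.

Fix two patterns with $\cS_i=\emptyset$ and $j\in\cS_i'$. The vector $\bv=\sum_l(\bH_{\cS_l'}-\bH_{\cS_l})\bt_l$ is centered Gaussian. Keeping only the $i$th term shows that its covariance satisfies $\mathbf{\Sigma}\succeq\gamma\bH_{\cS_i'}\bA\bH_{\cS_i'}^T$. Since $\gamma/d^2\le1$,
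\begin{equation}
\left|\bI+d^{-2}\mathbf{\Sigma}\right|\ge(\gamma/d^2)^N\left|\bI+\bH_{\cS_i'}\bA\bH_{\cS_i'}^T\right|\ge(\gamma/d^2)^Ne^{2F_j^*}.
\end{equation}
Therefore
\begin{equation}
\Pr(\|\bv\|<d)\le e^{1/2}E\,e^{-\|\bv\|^2/(2d^2)}=e^{1/2}\left|\bI+d^{-2}\mathbf{\Sigma}\right|^{-1/2}\le e^{1/2}\Big(\frac{12MNL^2}{\beta}\Big)^{N/2}e^{-F_j^*}.
\end{equation}
There are at most $2^{2KL}$ pairs of patterns. By (\ref{eq:cond}), the probability that (\ref{eq:sep}) fails for one of the relevant pairs is at most $e^{1/2}/3$. Since $1/3+e^{1/2}/3<1$, some choice of the vectors has both properties.

\subsection{Proof of Theorem \ref{th:zero}}
\emph{Part 1.} The hypothesis gives $\bH_{\cS}=\bD\bG$ with $\bD\bD^T\preceq\bI$. Add independent Gaussian noise of covariance $\bI-\bD\bD^T$ to $\bD\bz$. Given $\bx$, the result has the same law as $\by_{\cS}$. As in Appendix A,
\begin{equation}
I(W_{\cS};\by^n)\le I(W_{\cS};\by_{\cS}^n)\le I(W_{\cS};\bz^n)=o(n),
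\end{equation}
so $R_j=0$ by Fano's inequality.

\emph{Part 2.} We first show that there is a probability distribution $\lambda$ on the sets containing $j$ such that
\begin{equation}\label{eq:mix}
\sum_{\cS}\lambda_{\cS}\bH_{\cS}^T\bH_{\cS}\preceq\bG^T\bG.
\end{equation}
Suppose not. Apply the minimax theorem to $\Tr[\bQ(\sum_{\cS}\lambda_{\cS}\bH_{\cS}^T\bH_{\cS}-\bG^T\bG)]$, with $\bQ\succeq0$ of unit trace. It gives a matrix $\bT=\bQ^{1/2}$ with
\begin{equation}
a:=\tfrac12\min_{\cS\ni j}\|\bH_{\cS}\bT\|^2\;>\;g:=\tfrac12\|\bG\bT\|^2.
\end{equation}
Regard the columns of $\bT$ as $M$ channel uses. Use one layer of the scheme of Theorem \ref{th:main} with signature $s\bT$, where $s>0$. Let $b$ be the bit of user $j$. Let $\mu_b$ and $\nu_b$ be the laws, given $b$, of the blocks $\by^M$ and $\bz^M$. They do not depend on $\delta$.

Consider the event $B=\{\|\by^M\|\le\sqrt s\}$ as $s\to\infty$. All helpers are off with probability $q$, so $\mu_0(B)\ge q-o(1)$. The Gaussian tail bound gives $\mu_1(B)\le\exp(-(s\sqrt{2a}-\sqrt s)^2/2)$. By data processing for relative entropy,
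\begin{equation}\label{eq:klb}
D(\mu_0\|\mu_1)\ge\mu_0(B)\log\frac1{\mu_1(B)}-\log2\ge(qa-o(1))s^2.
\end{equation}
The density of $\nu_1$ is at least $\epsilon^{K-1}$ times the standard Gaussian density centered at $s\bG\bT$. Put $g'=\frac12\max_{\cS}\|(\bG-\bG_{\cS})\bT\|^2$. Convexity of relative entropy gives
\begin{equation}\label{eq:kle}
D(\nu_0\|\nu_1)\le(K-1)\log\frac1\epsilon+\big(g+(1-q)g'\big)s^2.
\end{equation}
Choose $\epsilon$ so small that $qa>g+(1-q)g'$. By (\ref{eq:klb}) and (\ref{eq:kle}), $D(\mu_0\|\mu_1)>D(\nu_0\|\nu_1)$ for some $s$.

We now let $\delta=\Pr(b=0)$ tend to zero, as in the study of capacity per unit cost \cite{verdu}. We have
\begin{equation}
I(b;\bz^M)\le\delta D(\nu_0\|\nu_1),\qquad I(b;\by^M)\ge\delta D\big(\mu_0\,\|\,\delta\mu_0+(1-\delta)\mu_1\big).
\end{equation}
Relative entropy is lower semicontinuous, so $I(b;\by^M)>I(b;\bz^M)$ for small $\delta$. Lemma \ref{lem:ck} gives a positive secrecy rate with bounded inputs. Transmitting during a small enough fraction of the time meets any power constraint $P>0$. This contradicts $C_j=0$ and proves (\ref{eq:mix}).

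It remains to extract one set. Let $\mathbf{1}_{\cS}\in\mathbb{R}^K$ be the indicator vector of $\cS$. Put $\mathbf{\Lambda}=\sum_{\cS}\lambda_{\cS}\mathbf{1}_{\cS}\mathbf{1}_{\cS}^T$, with pseudo-inverse $\mathbf{\Lambda}^+$. Then
\begin{equation}
\sum_{\cS}\lambda_{\cS}\mathbf{1}_{\cS}^T\mathbf{\Lambda}^+\mathbf{1}_{\cS}=\rank\mathbf{\Lambda}\le K,
\end{equation}
so some $\cS$ with $\lambda_{\cS}>0$ has $\mathbf{1}_{\cS}^T\mathbf{\Lambda}^+\mathbf{1}_{\cS}\le K$. This $\mathbf{1}_{\cS}$ lies in the range of $\mathbf{\Lambda}$. The Cauchy--Schwarz inequality therefore gives $(\mathbf{1}_{\cS}^T\bv)^2\le K\bv^T\mathbf{\Lambda}\bv$ for all $\bv\in\mathbb{R}^K$. Let $v_k$ be the $i$th entry of $\bH_k\bx_k$ and sum over $i$. For every $\bx$ we obtain
\begin{equation}
\|\bH_{\cS}\bx\|^2\le K\sum_{\cS'}\lambda_{\cS'}\|\bH_{\cS'}\bx\|^2\le K\|\bG\bx\|^2.
\end{equation}

\subsection{Proof of the Converse for Theorem \ref{th:sqrt}}
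In this subsection all signals are vectors of length $n$. We use two known sumset inequalities for independent random vectors (see \cite{km}):
\begin{align}
h(X+Y+Z)-h(X+Y)&\le h(X+Z)-h(X),\label{eq:kv}\\
h(X+Y)+h(Z)&\le h(X-Z)+h(Z+Y).\label{eq:ruzsa}
\end{align}
The first is $I(Z;X+Y+Z)\le I(Z;X+Z)$. The second follows from $h(X-Z,Z+Y)=h(X+Y,Z+Y)\ge h(X+Y)+h(Z)$. We apply them to iterated sums, a device used for finite sets in \cite{ghr}. Every entropy below is finite, since its argument has finite variance and an independent Gaussian summand.

Write $z_k=x_1-x_k+w_k$ for $k=2,\dots,K$, where $w_k$ is the noise, and put $m=K-1$. The inputs are independent, so
\begin{equation}
I(x_1;z_2,\dots,z_K)\le I(x_1;z_2,\dots,z_K|x_2,\dots,x_K)\le\frac n2\log(1+mP).
\end{equation}
By the chain rule there is a $k$ such that, with $U=(z_2,\dots,z_{k-1})$ and $v=x_k-w_k$,
\begin{equation}\label{eq:minus}
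h(v-x_1|U)-h(v)=I(x_1;z_k|U)\le\frac{n}{2m}\log(1+mP).
\end{equation}
The vector $v$ is independent of $(W_1,x_1,U)$, and it has the law of $x_k$ plus the noise of the intended receiver. Fano's inequality, data processing and secrecy give
\begin{align}
nR_1&\le I(W_1;x_1+v)+o(n)\nonumber\\
&\le I(W_1;U)+I(W_1;x_1+v|U)+o(n)\nonumber\\
&\le h(v+x_1|U)-h(v)+o(n).\label{eq:plus}
\end{align}

We must pass from the difference in (\ref{eq:minus}) to the sum in (\ref{eq:plus}). Fix a value of $U$. Let $a,a_1,a_2,\dots$ have the conditional law of $x_1$, and let $s_0$ be standard Gaussian. Take these vectors and $v$ to be mutually independent, and put $s_l=s_0+a_1+\dots+a_l$. Then
\begin{align}
h(v+a)-h(v)&\stackrel{(a)}{\le}\big[h(v-s_l)-h(v)\big]+\big[h(s_{l+1})-h(s_l)\big]\nonumber\\
&\stackrel{(b)}{\le}l\big[h(v-a)-h(v)\big]+\frac n2\log2+\frac{h(s_{l+1})-h(s_0)}{l+1}.\label{eq:iter}
\end{align}
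Step $(a)$ is (\ref{eq:ruzsa}). Step $(b)$ uses three consequences of (\ref{eq:kv}). Subtracting each $a_i$ adds at most $h(v-a)-h(v)$ to the entropy. Subtracting $s_0$ adds at most $h(w_k+s_0)-h(w_k)=\frac n2\log2$. Finally, the increments $h(s_{i+1})-h(s_i)$ are nonincreasing in $i$.

Now average (\ref{eq:iter}) over $U$. Since $E\|a_1+\dots+a_{l+1}\|^2\le(l+1)^2nP$, the Gaussian entropy bound together with (\ref{eq:minus}) and (\ref{eq:plus}) yields
\begin{equation}
C_1\le\frac{l}{2m}\log(1+mP)+\frac12\log2+\frac{1}{2(l+1)}\log\big(1+(l+1)^2P\big).
\end{equation}
Thus $\eta_1\le\frac lm+\frac1{l+1}$. Taking $l=\lfloor\sqrt m\rfloor$ gives $\eta_1\le2/\sqrt m$.

\end{document}
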